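# One Extra Layer: The Optimal Approximation Rate of Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximation theorem of Liu et al. for Kolmogorov–Arnold Networks (KANs) concerns functions that have an $L$-layer representation with $C^{k+1}$ activations. It gives error $O(G^{-(k+1-m)})$ in the $C^m$ norm, using degree-$k$ splines on $G$ grid intervals. We show that, under the same hypothesis, a KAN with $L+1$ layers and at most twelve times as many active edges has error $O((G\log G)^{-(k+1-m)})$. Its shape is fixed, its grid is uniform, and the constant is dimension-free when the activations entering each node have bounded total norm. No fixed shape has a better rate, even with free knots and unbounded coefficients. The extra layer cannot be dropped in general. More generally, for $C^s$ activations and any degree $k\ge2$, the optimal error with $E$ edges has exact order $(E^2G\log G)^{-(s-m)}$.

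## 1 Introduction

A KAN [1] places a univariate spline on each edge and adds the incoming values at each node. It is made more accurate by refining its spline grids while its shape stays fixed. The guarantee behind this procedure is Theorem 2.1 of [1], called KAT. If $f$ has a KAN representation with $C^{k+1}$ activations, then replacing each activation by a degree-$k$ spline on $G$ intervals gives a network $F$ with

$$\|f-F\|_{C^m}\le C\,G^{-(k+1-m)},\qquad 0\le m\le k. \tag{1.1}$$

This remains the standard rate for grid refinement [2]. The dependence of $C$ on the dimension was left open in [1].

Is (1.1) all that grid refinement can achieve? It is the rate of a single spline. But a KAN also composes splines, so one spline can choose which part of another is evaluated. We use this to improve (1.1), and we prove that the improvement is the largest possible.

| Target activations | Approximating KAN | Error in $C^m$ | Matching lower bound |
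|---|---|---|---|
| $C^{k+1}$ | same shape [1] | $G^{-(k+1-m)}$ | for $L=2$, at any fixed width |
| $C^{k+1}$ | fixed shape, $L+1$ layers | $(G\log G)^{-(k+1-m)}$ | for all fixed shapes |
| $C^s$ | $E$ edges, any degree $k\ge2$ | $(E^2G\log G)^{-(s-m)}$ | for all shapes |

In Section 2 we build the network with one extra layer and prove the main result, Theorem 2.3. In Section 3 we treat arbitrary smoothness and depth. In Section 4 we prove the three lower bounds in the table. Section 5 reviews related works, and Section 6 discusses limitations.

## 2 KANs with one extra layer

We fix notation in Section 2.1, improve the approximation of a single activation in Section 2.2, and assemble the network in Section 2.3. Section 2.4 bounds its error.

### 2.1 Smooth representations and splines

Let $\Omega=[0,1]^n$. A representation of $f$ with shape $[n_0,\dots,n_L]$, where $n_0=n$ and $n_L=1$, is a recursion

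$$x_{0,i}=x_i,\qquad x_{l+1,j}=\sum_{i=1}^{n_l}\phi_{l,j,i}(x_{l,i}),\qquad f=x_{L,1}.$$

It has $E_0=\sum_l n_ln_{l+1}$ edges. For an integer $s\ge1$ and a number $A\ge1$, we call it an **$(s,A)$-representation** if the activations belong to $C^s(\mathbb R)$ and

$$\sum_i\|\phi_{l,j,i}\|_{C^s(\mathbb R)}\le A\qquad\text{for all }l,j. \tag{2.1}$$

Every representation with $C^s$ activations has this form for some $A$, after the activations are extended and cut off outside the compact ranges of their inputs. Thus $s=k+1$ is exactly the hypothesis of KAT. All nodes take values in $[-A,A]$, and we put $I=[-A-1,A+1]$.

In Sections 2 and 3, constants depend only on $k,s,L,A$, and never on $n$ or the widths. We abbreviate $\|\phi\|=\|\phi\|_{C^s(\mathbb R)}$. A spline of degree $k\ge1$ is a $C^{k-1}$ piecewise polynomial of degree at most $k$. As in KAT, the approximating activations are pure splines, with no SiLU term.

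**Norms.** We write $\|g\|_{C^m}=\max_{|\beta|\le m}\|\partial^\beta g\|_\infty$, with weak derivatives and essential suprema. This reading is already needed in (1.1) when $m=k$. For $0<h\le1$ put

$$|g|_h=\max_{|\beta|\le s-1}h^{|\beta|}\|\partial^\beta g\|_\infty .$$

The bound $|g|_h\le Ch^s$ says that $\|g\|_{C^m}\le Ch^{s-m}$ for all $m<s$.

Let $v,w:\Omega\to I$ have $C^{s-1}$ norms at most $C$. The Leibniz and chain rules give

$$|g_1g_2|_h\le C|g_1|_h|g_2|_h,\qquad |g\circ v|_h\le C|g|_h. \tag{2.2}$$

Indeed, $\partial^\beta(g\circ v)$ is a sum of terms $g^{(j)}(v)\prod_a\partial^{\beta_a}v$ with $j\le|\beta|$, and the number of terms depends only on $|\beta|$. If the top derivative of $g$ is merely bounded, mollify $g$ and pass to the weak-$*$ limit.

With $\phi[v,w]=\int_0^1\phi'(w+t(v-w))\,dt$, we also have

$$\phi(v)-\phi(w)=(v-w)\,\phi[v,w],\qquad \|\phi[v,w]\|_{C^{s-1}}\le C\|\phi\|. \tag{2.3}$$

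The next lemma is the error propagation of [1], with the constants tracked.

**Lemma 2.1.** *In an $(s,A)$-representation, replace each activation $\phi$ by a continuous $\tilde\phi$ satisfying $|\phi-\tilde\phi|_h\le Ch^s\|\phi\|$ on $I$. If $h$ is below a constant $h_0$, the new nodes $u_{l,i}$ take values in $I$, and $|x_{l,i}-u_{l,i}|_h\le C'h^s$.*

*Proof.* By (2.1) and (2.2) with $h=1$, we have $\|x_{l,i}\|_{C^{s-1}}\le C$. The error bound is trivial for $l=0$. If it holds at layer $l$, then $\|u_{l,i}\|_{C^{s-1}}\le C$, and $u_{l,i}\in I$ for small $h$. Dropping indices inside the sum,

$$x_{l+1,j}-u_{l+1,j}=\sum_i\Big((x-u)\,\phi[x,u]+(\phi-\tilde\phi)(u)\Big).$$

Now (2.1)–(2.3) give the bound at layer $l+1$. ∎

**B-splines.** Let $B$ be the cardinal B-spline of degree $\kappa\ge\max(1,s-1)$, supported on $[0,\kappa+1]$. Write $\nabla c_i=c_i-c_{i-1}$. We use two standard facts [4].

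1. Every degree-$\kappa$ spline with integer knots has a unique expansion $S=\sum_ic_iB(\cdot-i)$, and $\sup_i|c_i|\le C\|S\|_\infty$. The jump of $S^{(\kappa)}$ at $i$ is $\nabla^{\kappa+1}c_i$.
2. There are constants $\gamma_0,\dots,\gamma_\kappa$ such that the operator
$$Q_h\phi=\sum_ic_iB(\cdot/h-i),\qquad c_i=\sum_\mu\gamma_\mu\,\phi((i+\mu)h),$$
reproduces polynomials of degree at most $\kappa$.

Since $Q_h$ is local and $s\le\kappa+1$, Taylor's theorem gives, on all of $\mathbb R$,

$$|\phi-Q_h\phi|_h\le Ch^s\|\phi\|,\qquad|\nabla^{\kappa+1}c_i|\le Ch^s\|\phi\|. \tag{2.4}$$

**Plateau splines.** Take $B$ of degree $k$, and define

$$\Theta(y)=\sum_{i\ge0}B(y-i),\qquad \sigma(t)=\Theta(4kt).$$

The function $\Theta$ rises from $0$ to $1$ on $[0,k]$ and satisfies $\Theta(y)-\Theta(y-1)=B(y)$. The function $\sigma$ rises from $0$ to $1$ on $[0,\frac14]$.

Given disjoint closed intervals with endpoints in $\frac14\mathbb Z$, we can therefore prescribe a constant on each and join consecutive constants using shifts of $\sigma$. We call the result a *plateau spline*. Its knots lie in $\frac1{4k}\mathbb Z$, and in each gap it stays between the two neighboring constants.

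### 2.2 One activation: a table of residuals

For the rest of Section 2, $s=k+1$ and $\kappa=k$. Let $\mathcal S_G$ be the degree-$k$ splines on the uniform partition of $I$ into $G$ intervals.

Following Yarotsky's caching idea [5], we store the possible local residuals of a coarse approximation in a table. A second spline points to the entry that is needed. The difficulty is that a continuous pointer sweeps across other entries on its way. We therefore subtract the readings of two pointers. They coincide while traveling, so the unwanted readings cancel exactly, and they separate by one fine cell while reading.

**Lemma 2.2.** *For $G\ge G_0$ there are numbers $H\asymp1/G$ and $h\asymp1/(G\log G)$, with $h\le H$, for which the following holds. For every $\phi$ with $\|\phi\|<\infty$ there are $\psi,g,p_0,p_1,q_0,q_1\in\mathcal S_G$ such that $p_\varepsilon$ and $q_\varepsilon$ map $I$ into $I$, and the function*

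$$\rho=\sum_{\varepsilon=0,1}\big(g\circ p_\varepsilon-g\circ q_\varepsilon\big) \tag{2.5}$$

*satisfies, on $I$,*

$$|\phi-\psi|_H\le CH^{k+1}\|\phi\|,\qquad|\phi-\psi-\rho|_h\le Ch^{k+1}\|\phi\|. \tag{2.6}$$

*Moreover, $\|g\|_\infty\le C\|\phi\|/G$.*

*Proof.* By scaling and translation, assume $\|\phi\|=1$ and $I=[0,G\eta]$, where $\eta$ is the grid spacing. Put

$$H=4k\eta,\qquad T=\lfloor c\log G\rfloor,\qquad h=H/T.$$

The constant $c$ is chosen in Step 1, and we take $G_0$ so large that $T\ge4k$ and $H\le1$.

**Step 1: There are few residuals.** Let $\psi=Q_H\phi$, whose restriction to $I$ lies in $\mathcal S_G$. Its knots also lie in $h\mathbb Z$, so we may write $Q_h\phi-\psi=\sum_ic_iB(\cdot/h-i)$. Let $a_i$ be a nearest integer to $c_i/h^{k+1}$, and define

$$\rho=h^{k+1}\sum_ia_iB(\cdot/h-i).$$

Rounding costs at most $Ch^{k+1}$ in the norm $|\cdot|_h$, so (2.6) follows from (2.4). It remains to write $\rho$ in the form (2.5).

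Since $\|Q_h\phi-\psi\|_\infty\le CH^{k+1}$, we have $|a_i|\le CT^{k+1}$. If $T\nmid i$, then $\psi^{(k)}$ has no jump at $ih$, so (2.4) gives $|\nabla^{k+1}a_i|\le C$.

Call $(a_{jT},\dots,a_{jT+T-1})$ the word of cell $j$. It is determined by its first $k+1$ entries and the integers $\nabla^{k+1}a_i$ for $jT+k+1\le i<(j+1)T$. The number $K$ of distinct words therefore satisfies

$$K\le(CT^{k+1})^{k+1}C^T\le C_1^T$$

for some $C_1=C_1(k)>1$. Taking $c=1/(2\log C_1)$ gives $K\le\sqrt G$.

**Step 2: The table.** List the words as $w^0,\dots,w^{K-1}$, and let $\nu(j)$ be the index of the word of cell $j$. Put

$$U_\nu(\tau)=\sum_{i=0}^{T-1}w^\nu_iB(T\tau-i),\qquad V_\nu(\tau)=\sum_{i=0}^{T-1}w^\nu_i\Theta(T\tau-i),\qquad \Gamma(y)=\sum_{\nu=0}^{K-1}V_\nu(y-2\nu).$$

With $t=x/H$ we have $\rho(x)=h^{k+1}\sum_jU_{\nu(j)}(t-j)$. Also,

$$U_\nu(\tau)=V_\nu(\tau)-V_\nu(\tau-1/T).$$

Since $T\ge4k$, the function $V_\nu$ vanishes for $\tau\le0$ and is constant for $\tau\ge\frac54-\frac1T$. In particular, $U_\nu$ is supported in $[0,\frac54]$.

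**Step 3: The pointers.** Fix $\varepsilon\in\{0,1\}$, and let $j$ range over the integers of parity $\varepsilon$. Choose plateau splines $\alpha$ and $\omega$ with

- $\alpha=2\nu(j)-j$ on $[j-\frac14,\,j+\frac32]$;
- $\omega=1$ on $[j,\,j+\frac54]$, and $\omega=0$ on $[j+\frac32,\,j+\frac74]$.

Set $\tilde p(t)=t+\alpha(t)$ and $\tilde q(t)=\tilde p(t)-\omega(t)/T$. Both take values in $[-1,2K]$. We claim that, for every real $t$,

$$\Gamma(\tilde p(t))-\Gamma(\tilde q(t))=\sum_{j\equiv\varepsilon\ (\mathrm{mod}\ 2)}U_{\nu(j)}(t-j). \tag{2.7}$$

On $[j+\frac32,j+\frac74]$ both sides vanish. Otherwise $t=j+\tau$ with $\tau\in[-\frac14,\frac32]$, and $\tilde p(t)=2\nu+\tau$ with $\nu=\nu(j)$.

The terms of $\Gamma$ with index above $\nu$ vanish at both pointers. Each term with index below $\nu$ takes its final constant value at both. So the left side of (2.7) equals

$$V_\nu(\tau)-V_\nu(\tau-\omega(t)/T).$$

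For $\tau\in[0,\frac54]$ this is $U_\nu(\tau)$, because $\omega=1$. For $\tau\le0$ or $\tau\ge\frac54$ it is zero, as is $U_\nu(\tau)$. This proves (2.7).

**Step 4: Fitting the grid.** The map $\iota(y)=\eta T(y+1)$ sends the knots of $\Gamma$ into $\eta\mathbb Z$. For large $G$ we have $T(2K+1)\le G$, so it also sends $[-1,2K]$ into $I$. Define

$$g=h^{k+1}\,\Gamma\circ\iota^{-1},\qquad p_\varepsilon(x)=\iota(\tilde p(x/H)),\qquad q_\varepsilon(x)=\iota(\tilde q(x/H)).$$

All have knots in $\eta\mathbb Z$, and summing (2.7) over $\varepsilon$ gives (2.5). Finally,

$$\|g\|_\infty\le Ch^{k+1}KT^{k+2}=CKTH^{k+1}\le C/G.\qquad∎$$

### 2.3 Architecture

Substituting Lemma 2.2 into every edge would double the depth. To avoid this, we run two streams. A coarse stream $u$ runs one layer ahead and sets the pointers. A second stream $z$ reads the tables and carries the corrections, amplified by $G$.

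Apply Lemma 2.2 to each activation. Set $u_{0,i}=z_{0,i}=x_i$, and define

$$
\begin{aligned}
u_{l+1,j}&=\sum_i\psi_{l,j,i}(u_{l,i}),\\
z_{l+1,j}&=\sum_i\big(\psi_{l,j,i}(z_{l,i})+G\,\rho_{l,j,i}(u_{l,i})\big),\\
F&=u_{L,1}+(z_{L,1}-u_{L,1})/G.
\end{aligned}\tag{2.8}
$$

The amplification is for the case $m=k$. There $\psi^{(k)}$ has jumps, and $u$ and $z$ may lie on opposite sides of a knot. The final division by $G$ suppresses this error.

**Layer and edge count.** For $1\le l\le L$, let node layer $l$ hold the vector $u_l$, the vector $z_{l-1}$, and the four pointer values $p_\varepsilon(u_{l-1,i})$, $q_\varepsilon(u_{l-1,i})$ of each activation $\phi_{l-1,j,i}$.

By (2.5) and (2.8), each of these nodes is a sum of splines in $\mathcal S_G$ applied to the preceding layer. The same is true of $F$, in layer $L+1$.

Each original edge uses two copies of $\psi$, four pointers and four tables. There are also $n+1$ linear edges. The total is $10E_0+n+1\le12E_0$.

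### 2.4 Approximation ability and scaling law

**Theorem 2.3 (Sharp KAT).** *Let $k\ge1$, and let $f$ have a $(k+1,A)$-representation of shape $[n_0,\dots,n_L]$. For every $G\ge2$ there is a KAN $F$ with $L+1$ layers, of shape*

$$[n,n_1',\dots,n_L',1],\qquad n_l'=n_{l-1}+n_l+4n_{l-1}n_l,$$

*such that*

$$\|f-F\|_{C^m}\le C\,(G\log G)^{-(k+1-m)}\qquad\text{for all }0\le m\le k. \tag{2.9}$$

*At most $12E_0$ of its activations are nonzero. Every activation belongs to $\mathcal S_G$, is evaluated only in $I$, and is bounded there by $C$. The constant $C$ depends only on $k$, $L$ and $A$.*

*Proof.* For bounded $G$ the zero network suffices, since $\|f\|_{C^k}\le C$. For large $G$ use (2.8). Its activations are bounded by Lemma 2.2. Put

$$d_{l,i}=x_{l,i}-u_{l,i},\qquad e_{l,i}=d_{l,i}-(z_{l,i}-u_{l,i})/G.$$

Lemma 2.1 gives $u_{l,i}\in I$ and $|d_{l,i}|_H\le CH^{k+1}$. Since $f-F=e_{L,1}$, it suffices to prove

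$$|e_{l,i}|_h\le Ch^{k+1}. \tag{2.10}$$

This is trivial for $l=0$. Assume it at layer $l$, and drop indices. As $h\le H$, we have $\|e\|_{C^m}\le CH^{k+1-m}$ for $m\le k$. Since $z-u=G(d-e)$, it follows that $|z-u|_H\le CH^k$. Hence

$$\|z\|_{C^k}\le C,\qquad\|z-x\|_\infty\le CH.$$

In particular, $z$ takes values in $I$ for large $G$.

Write $r=\phi-\psi$. By (2.3) and (2.8),

$$
\begin{aligned}
d_{l+1,j}&=\sum_i\big(d\,\phi[x,u]+r(u)\big),\\
\frac{z_{l+1,j}-u_{l+1,j}}G&=\sum_i\Big((d-e)\,\phi[z,u]-\frac{r(z)-r(u)}G+\rho(u)\Big).
\end{aligned}
$$

Subtracting gives

$$e_{l+1,j}=\sum_i\Big(e\,\phi[z,u]+(r-\rho)(u)+\frac{r(z)-r(u)}G+d\,\big(\phi[x,u]-\phi[z,u]\big)\Big).$$

We bound the four terms using (2.2), (2.3) and (2.6).

- The first two have $|\cdot|_h$ norm at most $Ch^{k+1}\|\phi\|$.
- The third has $|\cdot|_H$ norm at most $CH^{k+2}\|\phi\|$.
- In the fourth, $\phi[x,u]-\phi[z,u]$ has supremum at most $\|\phi''\|_\infty\|x-z\|_\infty\le CH\|\phi\|$, and $C^k$ norm at most $C\|\phi\|$. Its $|\cdot|_H$ norm is therefore at most $CH\|\phi\|$. After multiplication by $d$, the bound is $CH^{k+2}\|\phi\|$.

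Now $|\cdot|_h\le|\cdot|_H$, and $H^{k+2}\le Ch^{k+1}$ because $H/h\asymp\log G$. Summing over $i$ with (2.1) proves (2.10) at layer $l+1$. ∎

**Scaling law.** The network has $N\le12E_0(G+k)$ active coefficients. For a fixed target and cubic splines, the uniform error improves from $O(N^{-4})$ to $O((N\log N)^{-4})$, without any further smoothness assumption.

**Dependence on dimension.** The dimension and the widths enter (2.9) only through $A$. For example, the function $\exp\big(\frac1n\sum_i\sin^2(\pi x_i/2)\big)$, studied in [1] for $n=100$, satisfies (2.1) with $A$ independent of $n$. One constant therefore works in every dimension and for all derivatives up to order $k$.

## 3 Deeper KANs are not limited by the spline degree

In (1.1), the exponent is capped by the degree of the splines. We now remove this cap and find what additional depth contributes.

**Theorem 3.1.** *Let $k\ge2$ and $s\ge1$, and let $f$ have an $(s,A)$-representation. For all integers $D\ge1$ and $G\ge2$ there is a KAN $F$ of degree $k$ such that*

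$$\|f-F\|_{C^m}\le C\,(D^2G\log G)^{-(s-m)}\qquad\text{for all }0\le m<s.$$

*It has depth at most $CD$, width at most $C\max_ln_ln_{l+1}$, and at most $CE_0D$ nonzero activations. Each activation uses a uniform grid of $G$ intervals covering the range of its input. The constant $C$ depends only on $k,s,L,A$.*

*Proof.* Let $\kappa=\max(k,s-1)$. We treat one activation $\phi$, normalized so that $\|\phi\|=1$, and translate $I$ to start at $0$.

We describe a program with a bounded number of registers. Each register holds a continuous, hence bounded, function of $x\in I$. An *operation* is a KAN of bounded width and depth acting on the registers. Unused registers are copied by identity edges.

**Step 1: Available operations.** Polynomials of degree at most $k$ and truncated powers $(y-t)_+^k$ are admissible activations on any bounded range. It suffices to choose a coarse enough grid through $t$. Since $4ab=(a+b)^2-(a-b)^2$, any polynomial of bounded degree in the registers is an operation. So is any degree-$k$ spline with a bounded number of knots.

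Next consider a spline of degree $k$ or $\kappa$ whose knots lie among $N$ consecutive terms of an arithmetic progression. We claim that it can be applied to any register in $O(1+N/G)$ operations.

Write it as a polynomial plus truncated powers. In the identity $(y-t)_+^\kappa=(y-t)^{\kappa-k}(y-t)_+^k$, expand the first factor in powers of $y$. This reduces the claim to degree $k$. If $G\le3$, add the truncated powers one at a time.

Otherwise, group them into runs of $G'=G-3$ consecutive knots. After an affine change of variable, one group is $\gamma(y)=\sum_{i=1}^{G'}c_i(y-i)_+^k$. It vanishes for $y\le1$ and equals a polynomial $\pi(y)$ for $y\ge G'$.

Let $\chi$ be the function that clips to $[-\frac12,G'+\frac32]$, convolved with a symmetric B-spline probability density of degree $k-2$ supported on $[-\frac12,\frac12]$. This is a nondecreasing degree-$k$ spline with at most $2k$ knots. It takes values in $[-1,G'+2]$, and $\chi(y)=y$ on $[0,G'+1]$. Thus, for all real $y$,

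$$\gamma(y)=\big(1-\sigma(y-G')\big)\,\gamma(\chi(y))+\sigma(y-G')\,\pi(y).$$

On the right, $\gamma$ is evaluated only on $G$ unit intervals. This proves the claim.

**Step 2: Encoding.** Round the coefficients of the degree-$\kappa$ spline $Q_h\phi$ to obtain

$$S=h^s\sum_ia_iB(\cdot/h-i),\qquad a_i\in\mathbb Z.$$

By (2.4), $|\phi-S|_h\le Ch^s$. The integers $b_i=\nabla^{\kappa+1}a_i$ satisfy $|b_i|\le C_0$, for an integer $C_0\ge1$ independent of $h$. Choose

$$T=\Big\lceil\frac{\log G}{2\log(2C_0+1)}\Big\rceil,\qquad K=(2C_0+1)^T,\qquad h=\frac{|I|}{D^2GT}.$$

Then $T\asymp\log G$ and $K(T+1)\le CG$. We may assume $h<h_0$, since otherwise the zero network proves the theorem.

List all words $w^0,\dots,w^{K-1}$ in $\{-C_0,\dots,C_0\}^T$, and put

$$Y_\nu(\tau)=\frac1{\kappa!}\sum_{i=0}^{T-1}w_i^\nu(\tau-i)_+^\kappa.$$

Set $y=x/h$ and $t=y/(DT)\in[0,DG]$. Let $\nu(j,a)$ be the index of the word $(b_{(jD+a)T+i})_{0\le i<T}$. The jump formula for B-splines shows that, for $t\in[j,j+2]$,

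$$h^{-s}S(x)=\Pi_j(y)+\sum_{a=0}^{2D-1}Y_{\nu(j,a)}\big(y-(jD+a)T\big). \tag{3.1}$$

Here $\Pi_j$ is the polynomial piece immediately to the left of $y=jDT$.

**Step 3: Evaluating one word.** The spline $\Gamma(y)=\sum_\nu Y_\nu(y-\nu(T+1))$ has its knots among $O(G)$ consecutive integers. For $\tau\in[-1,T+1]$,

$$\Gamma(\nu(T+1)+\tau)=Y_\nu(\tau)+\pi_\nu(\tau),$$

where the polynomial $\pi_\nu$ comes from the earlier words. Let $\pi_\nu^+$ be the polynomial that equals $Y_\nu$ on $[T,\infty)$. For every real $\tau$,

$$Y_\nu(\tau)=\big(\sigma(\tau+1)-\sigma(\tau-T)\big)\big(\Gamma(\nu(T+1)+\tau)-\pi_\nu(\tau)\big)+\sigma(\tau-T)\,\pi_\nu^+(\tau).$$

Indeed, the first factor is supported in $[-1,T+1]$, so the right side reduces to $\sigma(\tau+1)Y_\nu(\tau)=Y_\nu(\tau)$.

Plateau splines in $\nu$ return the coefficients of $\pi_\nu$ and $\pi_\nu^+$. By Step 1, $O(1)$ operations therefore compute $Y_\nu(\tau)$ from $(\nu,\tau)$ whenever $\nu\in\{0,\dots,K-1\}$.

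**Step 4: Decoding.** We use digit extraction as in [9, 10]. Put

$$\theta_j=\sum_{a=0}^{2D-1}\nu(j,a)\,(2K)^{-a}.$$

Fix a parity $\varepsilon$, and let $j\in[-1,DG]$ range over the integers of that parity. Use plateau splines in $t$, constant on each $[j,j+\frac54]$, to load $j$, $\theta_j$ and the coefficients of $\Pi_j$. Their knots lie among $O(DG)$ equally spaced points, so this takes $O(D)$ operations.

We have $\theta_j\in[\nu(j,0),\nu(j,0)+\frac12]$. A plateau spline equal to $\nu$ on $[\nu,\nu+\frac12]$, for $0\le\nu<K$, therefore extracts the leading digit. The update $\theta\mapsto2K(\theta-\nu)$ removes that digit.

Repeat this $2D$ times, adding one term of (3.1) each time by Step 3. The result is a continuous function $S_\varepsilon$ that equals $S$ whenever $t\in[j,j+\frac54]$ for some $j$ of parity $\varepsilon$.

The spline

$$\omega_\varepsilon(t)=\sum_{j}\big(\sigma(t-j)-\sigma(t-j-1)\big),$$

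summed over the same $j$, vanishes outside these intervals and costs $O(D)$ operations. Since $\omega_0+\omega_1=1$ on $[0,DG]$, we have $S=\omega_0S_0+\omega_1S_1$ exactly on $I$.

**Step 5: Assembly.** Each activation has now been replaced by a KAN of bounded width and depth $O(D)$. Pad these to a common depth, run those of one layer in parallel, and add their outputs at the original nodes. Lemma 2.1 gives $|f-F|_h\le Ch^s$. ∎

**Smoother targets.** For $D=1$ the shape can be chosen independently of $G$. Thus cubic KANs of fixed shape attain the exponent $s$ on $C^s$ representations, for every $s$. They also approximate derivatives of order greater than three.

## 4 The rates are optimal

Our lower bounds hold for a larger class than the one used in the constructions. Let $\mathcal K(E,G)$ be the functions computed by directed acyclic graphs with summation nodes and at most $E$ edges. Each edge carries a continuous function on $\mathbb R$ with at most $G$ polynomial pieces of degree at most $k$. The graph, knots and coefficients are unrestricted and may depend on the target. The extended grids of [1] add at most $2k+2$ pieces, which only affects constants.

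Let $\mathcal K_2(W,G)$ be the two-layer functions

$$\sum_{q=1}^Wg_q\big(\alpha_q(x_1)+\beta_q(x_2)\big).$$

Here each $g_q$ is an edge function as above, while $\alpha_q$ and $\beta_q$ are arbitrary continuous functions. We write $\operatorname{dist}_m$ for distance in the $C^m(\Omega)$ norm.

**Theorem 4.1.** *Let $k\ge1$, $0\le m<s$ and $G\ge2$.*

*(a) For every $E\ge1$, with $c=c(k,s)>0$,*

$$\sup_{\|\phi\|\le1}\operatorname{dist}_m\big(\phi(x_1),\,\mathcal K(E,G)\big)\ge c\,(E^2G\log G)^{-(s-m)}.$$

*(b) For $n=2$ and every $W\ge1$, with $c=c(k,s,W)>0$,*

$$\sup_{\|\phi\|\le1}\operatorname{dist}_m\big(\phi(x_1+x_2),\,\mathcal K_2(W,G)\big)\ge c\,G^{-(s-m)}.$$

*Proof.* We use Warren's bound [11] in the form given in [12]: if $N\ge P$, then $N$ polynomials of degree at most $d$ in $P$ real variables take at most $(8edN/P)^P$ sign vectors in $\{-,0,+\}^N$. If $N<P$, we pad the list to length $P$.

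**Test functions.** For an integer $M\ge1$, put $\eta=1/((m+1)M)$. Fix a smooth $\zeta$ supported in $(-\frac12,\frac12)$ with $\zeta(0)=1$, and let $c_0=1/\|\zeta\|$. For $\xi\in\{\pm1\}^M$ define

$$\phi_\xi(t)=c_0\eta^s\sum_{i=0}^{M-1}\xi_i\,\zeta\big(t/\eta-(m+1)i\big).$$

Then $\|\phi_\xi\|\le1$. Let $f_\xi$ be the corresponding target in (a) or (b).

Below we choose test points $\mathbf x_{i,\mu}=\mathbf x_{i,0}+\mu\eta\,\mathbf e_1$ in $\Omega$, for $0\le i<M$ and $0\le\mu\le m$, at which the argument of $\phi_\xi$ is $((m+1)i+\mu)\eta$. Put

$$\Delta_iF=\sum_{\mu=0}^m(-1)^\mu\binom m\mu F(\mathbf x_{i,\mu}).$$

Then $\Delta_if_\xi=c_0\eta^s\xi_i$, while $|\Delta_i(f_\xi-F)|\le\eta^m\|f_\xi-F\|_{C^m}$. An error below $c_0\eta^{s-m}$ therefore forces $\operatorname{sign}\Delta_iF=\xi_i$ for all $i$.

Let $Z$ be the number of sign vectors $(\operatorname{sign}\Delta_iF)_i$ realized by the class. If $Z<2^M$, some $f_\xi$ is at distance at least $c_0\eta^{s-m}$ from the class.

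**Proof of (a).** We follow the counting method of [12]. Choose the test points on the first coordinate axis. The other inputs are then nodes of value zero, so there are at most $(2E)^{CE}$ graphs to consider.

Fix a graph. Its knots and polynomial coefficients form a vector of at most $P=(k+2)EG$ parameters. A *route* chooses one polynomial piece on each edge, so there are at most $G^E$ routes. For a fixed test point and route, every node value is a polynomial in the parameters of degree at most $(k+1)^E$.

Form the following list of polynomials:

- for each test point, route, edge and knot of that edge, the input of the edge minus the knot;
- for each $i$ and each choice of routes at $\mathbf x_{i,0},\dots,\mathbf x_{i,m}$, the resulting expression for $\Delta_iF$.

There are at most $MG^{CE}$ of them. Proceeding through the graph in topological order, the signs of the first kind determine the actual route at every test point. The signs of the second kind then determine $(\operatorname{sign}\Delta_iF)_i$. Warren's bound, summed over the graphs, gives

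$$\log Z\le CEG\,(E\log G+\log M).$$

Take $M=\lceil\Lambda E^2G\log G\rceil$ with $\Lambda\ge1$. Then $\log Z\le CM(1+\log\Lambda)/\Lambda$, which is less than $M\log2$ for a large constant $\Lambda$.

**Proof of (b).** We choose test points that see very little of the first layer. Take $R=\lceil\sqrt{\Lambda G}\rceil$ and $M=R^2$. For $i=a+bR$ with $0\le a,b<R$, set

$$\mathbf x_{i,\mu}=\big(((m+1)a+\mu)\eta,\ (m+1)bR\eta\big).$$

These $M'=(m+1)M$ points have only $(m+1)R$ distinct first coordinates and $R$ distinct second coordinates. So the inner functions enter through only $P_1=W(m+2)R$ real numbers. We count in three stages.

1. The orderings, with ties, of the $M'$ values at each hidden node are determined by the signs of at most $WM'^2$ linear forms in $P_1$ variables. There are at most $\exp(C\sqrt M\log M)$ possibilities.
2. Given these orderings, the assignment of values to pieces of $g_q$ is determined by the number of values in each piece. There are at most $\binom{M'+G}{G}^W\le\exp(CG\log(CM/G))$ possibilities.
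3. Given these assignments, the $\Delta_iF$ are $M$ polynomials of degree at most $k+1$ in $P=P_1+W(k+1)G$ variables. For large $\Lambda$ we have $P\le M$, so they take at most $(CM/P)^P$ sign vectors.

Hence

$$\frac{\log Z}M\le C\,\frac{\log M}{\sqrt M}+C\,\frac GM\log\frac{CM}G+\frac PM\log\frac{CM}P.$$

We have $M\ge\Lambda$, $G/M\le1/\Lambda$ and $P/M\le C/\sqrt\Lambda$. The right side therefore tends to zero as $\Lambda\to\infty$, uniformly in $G$. Fix $\Lambda$ so that it is below $\log2$. Since $M\le4\Lambda G$, the claim follows. ∎

KAT allows its constant to depend on the target. The rates remain optimal in that sense.

**Corollary 4.2.** *Fix $k,m,s$ as above and a positive sequence $\delta_G\to0$. There is one $\phi\in C^s(\mathbb R)$ such that, for every $E$ and $W$,*

$$\limsup_{G\to\infty}\frac{\operatorname{dist}_m(\phi(x_1),\mathcal K(E,G))}{\delta_G\,(G\log G)^{-(s-m)}}=\limsup_{G\to\infty}\frac{\operatorname{dist}_m(\phi(x_1+x_2),\mathcal K_2(W,G))}{\delta_G\,G^{-(s-m)}}=\infty.$$

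*Proof.* Work in the Banach space of $C^s$ functions with $\|\phi\|<\infty$. For integers $E$ and $J$, the set of $\phi$ for which the first ratio is at most $J$ for all $G$ is closed.

Suppose this set contained a ball. Every element of the unit ball would then be a fixed multiple of a difference of two of its members. Linear combinations of two functions in $\mathcal K(E,G)$ lie in $\mathcal K(2E+2,G)$. That class would therefore approximate the unit ball with error $O(\delta_G(G\log G)^{-(s-m)})$, contrary to Theorem 4.1(a).

The same argument applies to the second ratio, using width $2W$ and Theorem 4.1(b). By Baire's theorem, some $\phi$ avoids all these countably many sets. ∎

**The extra layer is needed.** Take $s=k+1$. The target $\phi(x_1+x_2)$ has shape $[2,1,1]$. In the worst case, two layers of any fixed width give only the rate (1.1). Three layers give (2.9), and no larger fixed shape improves on that.

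**The full scaling law.** Fix $k\ge2$, a target shape and $A\ge1$, and let $\mathcal F$ be the functions with an $(s,A)$-representation of that shape. This class contains a fixed multiple of $\phi(x_1)$ for every $\|\phi\|\le1$. To see this, pass the value along one path whose later activations are small multiples of the identity on $[-1,1]$.

Apply Theorem 3.1 with $D=\lfloor E/(CE_0)\rfloor$, together with Theorem 4.1(a). For all $E\ge CE_0$ and $G\ge2$,

$$\sup_{f\in\mathcal F}\operatorname{dist}_m\big(f,\mathcal K(E,G)\big)\asymp(E^2G\log G)^{-(s-m)},\qquad0\le m<s. \tag{4.1}$$

The implied constants are independent of $E$ and $G$.

## 5 Related works

**Approximation by KANs.** Our starting point is KAT [1]. Wang, Siegel, Liu and Hou [3] obtain the rate $P^{-2s/n}$ on Sobolev classes, using very deep KANs with $P$ parameters and $G=2$. Applied edge by edge, this already gives the upper bound in (4.1) for $G=2$ and $m=0$. It does not address grid refinement. Kratsios, Kim and Furuya [13] approximate derivatives using residual KANs of growing width. Tankman [8] controls uniform error propagation through layerwise Lipschitz constants and row sums, at the classical spline rate. Condition (2.1) is a higher-order condition of the same kind.

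**Logarithmic gains.** Yarotsky [5] showed that caching local residuals saves a logarithm for univariate Lipschitz functions. Further results are due to Daubechies et al. [14] and to Shen, Yang and Zhang [15]. Nagler [7] proved the uniform rate $(W^2D^2\log W)^{-s/n}$ for ReLU networks of width $W$ and depth $D$, at every smoothness $s$. Encoding a smooth function by bounded increments goes back to Kolmogorov and Tikhomirov [6], and quantized higher-order differences are central to [7]. We use both the caching and this encoding.

In these network constructions, the number of neurons grows with the accuracy. The new ingredients of Theorem 2.3 are the canceling pointers and the two-stream network (2.8). They give the gain on a fixed graph, with one added layer, for all derivatives up to order $k$ at once.

**Depth and lower bounds.** Digit extraction comes from Bartlett, Maiorov and Meir [9], and was developed for approximation in [10]. Deriving lower bounds from sign counts is standard [5, 12]. Ni et al. [16] obtain lower bounds for spline KANs by converting them to MLPs, and they also describe an earlier two-layer VC bound of Hu et al. In one variable, their bound for unrestricted depth gives error $\gtrsim P^{-4s}$. Theorem 4.1(a) gives $\gtrsim P^{-2s}$ and separates the roles of $E$ and $G$.

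## 6 Discussion

**Mathematical aspects.** Under the original hypothesis and at fixed shape, the gain over KAT is logarithmic, and Corollary 4.2 shows that no larger gain exists. We proved that the extra layer is necessary for $L=2$. Whether it is necessary for each $L\ge3$ remains open. Our upper bounds also hold for the activations of [1] that include a SiLU term, by setting its weight to zero. Our lower bounds cover only piecewise polynomial activations.

**Algorithmic aspects.** These are existence results, and we do not claim that training finds the networks. The pointers depend discontinuously on the target and rely on exact cancellation. Theorem 2.3 uses bounded activations, whereas Theorem 3.1 places no bound on the size or precision of its coefficients.

**Final takeaway: finer grids or more edges?** By (4.1), doubling the number of edges improves the worst-case error about as much as quadrupling the grid. If the shape is to stay fixed and the activations are $C^{k+1}$, one extra layer already gives the optimal rate.
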